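# Exact Linear Programming Decoding of Reed–Muller and Polar Codes Almost up to the Minimum Distance

Claude

*Autonomous unpublished manuscript*

***Abstract*—Let $C$ be a linear subcode of the binary Reed–Muller code $\mathrm{RM}(r,m)$, and put $n=2^m$ and $d=2^{m-r}$. For Reed–Muller codes, polar codes, and zero-padded single parity-check product codes, $d$ can be taken to be the minimum distance. We give an explicit linear program (LP) with $O(n^4)$ inequalities whose pseudodistances are all at least $d$. Our main result is a randomized construction, for every $\varepsilon>0$, of an LP of size $n^{\mathrm{poly}(1/\varepsilon)}$ that performs exact maximum-likelihood (ML) decoding whenever the received vector has squared Euclidean distance less than $(1-\varepsilon)d$ from the code, with codewords viewed as $0/1$ vectors. Bounded-distance decoding corresponds to $d/4$. The threshold $d$ is sharp. Using a recent rank bound of Pelleriti and Pokutta, we show that for $\mathrm{RM}(r,m)$ with $r\ge2$ and $d=n^{\Omega(1)}$, every linear or semidefinite relaxation that is exact up to squared distance $d$ has size $n^{\Omega(\log n)}$.**

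***Index Terms*—Extended formulation, linear programming (LP) decoding, maximum-likelihood (ML) decoding, polar code, pseudodistance, Reed–Muller code.**

## I. Introduction

LINEAR programming (LP) decoding [1] minimizes the maximum-likelihood (ML) objective over a fixed polytope that contains the code. Yang, Wang, and Feldman [2], and independently Chertkov and Stepanov [3], showed that a parity check of any degree needs only linearly many inequalities when it is written as a cascade of degree-3 checks. It was also proved in [2] that the pseudodistance of a single parity-check (SPC) product code equals its minimum distance, and that its LP decoder approaches ML performance at high signal-to-noise ratio (SNR). This raises the question of how close to ML decoding a compact LP with auxiliary variables can come on other structured codes.

Reed–Muller (RM) codes and polar codes [4] are the natural test cases. Their LP decoders have been studied in [5]–[7], analytically on the erasure channel and mainly by simulation on other channels. The usual relaxation has a basic limitation here. By the argument of [8], no parity-check matrix of an RM code, however redundant, lets it find the nearest codeword to a binary word that is more than half the minimum distance from the code. For random low-density codes, even linearly many rounds of the standard hierarchies are known to give only a limited gain [9].

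Throughout, $C$ is a linear subcode of $\mathrm{RM}(r,m)$, with $n=2^m$ and $d=2^{m-r}$. We call a relaxation *$\rho$-exact* if it solves the ML problem for every real received vector whose squared distance from the code is less than $\rho$. This paper makes three contributions. First, we give an explicit LP of size $O(n^4)$ whose Gaussian, binary symmetric, and erasure pseudodistances are at least $d$. For RM and polar codes they equal the minimum distance. Second, and mainly, we construct a $(1-\varepsilon)d$-exact LP of size $n^{\mathrm{poly}(1/\varepsilon)}$. The construction is randomized, but one resulting polytope works for all received vectors. For a fixed code of minimum distance $d$ at high SNR, this decoder differs from the ML decoder with probability at most $P_{\mathrm{ML}}^{4(1-\varepsilon)-o(1)}$, where $P_{\mathrm{ML}}$ is the ML word error rate. Third, we prove a converse for RM codes with $r\ge2$ and $d=n^{\Omega(1)}$. The exponent of $n$ must grow as $\varepsilon\to0$, and no linear or semidefinite program of polynomial size is $d$-exact.

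The closest earlier results concern list decoding. Gopalan, Klivans, and Zuckerman [11] list decode RM codes almost up to the minimum Hamming distance. Grigorescu and Peikert [12] do so in the Euclidean metric for Barnes–Wall lattices, with an application to soft-decision decoding of RM codes. We therefore do not claim a new range for polynomial-time decoding. What is new, to our knowledge, is that a single polytope with a polynomial-size description is exact in this range, with no search or rounding at decoding time.

Several tools are borrowed. Our LP is a Sherali–Adams lift [13], applied to bundles of parities, and its design follows the connection between extended formulations and communication protocols [14]. Fixing a codeword on one flat and examining the parallel flats is an idea of [11]. Conditioning to remove correlations is used in [15], and it was combined with distance bounds for pseudocodewords in [16] to list decode expander-based codes up to the Johnson radius. The proofs invoke the RM testing theorem of [17] and, for the converse only, the rank bound of [10].

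Section II sets up the formulation, and Section III proves the distance bound. Section IV contains the exactness theorem and Section V its converse. Section VI concludes the paper.

## II. LP Formulation With Bundled Parities

Positions are the points of $\mathbb F_2^m$. For a word $c$ and a set $S$ of positions, $c_S$ is the restriction of $c$ to $S$, $c(S)$ is its modulo-2 sum over $S$, and $|c|$ is its weight. Words are added modulo 2, and $\|\cdot\|$ is the Euclidean norm. For a flat $U$, the code $\mathrm{RM}(j,U)$ consists of the polynomials of degree at most $j$ on $U$. It has minimum distance $|U|/2^j$, and its words sum to zero on every flat of dimension greater than $j$.

For $y\in\mathbb R^n$ and $f\in[0,1]^n$, define

$$V(f)=\sum_i f_i(1-f_i),\qquad \phi_y(f)=\|y\|^2+\sum_i(1-2y_i)f_i=\|y-f\|^2+V(f). \tag{1}$$

The function $\phi_y$ is affine in $f$, and equals $\|y-c\|^2$ at a binary word $c$. It is the ML objective when the log-likelihood ratios are a positive multiple of $(1-2y_i)_i$. For a binary word $a$,

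$$\|f-a\|_1=\|f-a\|^2+V(f). \tag{2}$$

*Definition 1:* A convex set $P\supseteq C$ is *$\rho$-exact* if, whenever $\min_{c\in C}\|y-c\|^2<\rho$, the minimizers of $\phi_y$ over $P$ are exactly the convex combinations of the codewords nearest to $y$.

### A. Basic Idea

We first recall the obstruction from [8]. Every nonzero parity check of $\mathrm{RM}(r,m)$ has degree at least $2^{r+1}$. Take any binary word $z$ and move each coordinate by $2^{-r-1}$ toward $1/2$. On each check, the resulting point has $\ell_1$ distance at least one from every binary pattern, so it lies in the fundamental polytope of every parity-check matrix. Its distance from $z$ is $d/2$. Hence it beats every codeword when $z$ is farther than $d/2$ from the code.

To strengthen the relaxation, we group $O(\log n)$ parities into one auxiliary symbol. Such a symbol has only polynomially many values. We can therefore keep a separate copy of the cascade of [2] for each value, and we can keep joint distributions for any constant number of symbols.

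### B. Queries and Signed Distributions

A *query* is a linear map $Q:\mathbb F_2^n\to\mathbb F_2^b$. Its $2^b$ *cells* are the sets $\{c\in C:Q(c)=s\}$. Let $\mathcal Q$ be a family of queries that includes the coordinates.

A *signed distribution* is a function $\mu:C\to\mathbb R$ of total mass one. Its mean is $f=\sum_c\mu(c)c$. We say that $\mu$ has *level $t$* if every intersection of at most $t$ cells has nonnegative mass. Let $P(\mathcal Q,t)$ be the set of means of the signed distributions of level $t$. For $t\ge1$ we have $C\subseteq P(\mathcal Q,t)\subseteq[0,1]^n$.

*Proposition 1:* Suppose that $\mathcal Q$ has $N$ cells in total. Then $P(\mathcal Q,t)$ is a linear image of the feasible set of an LP with at most $(N+1)^t$ variables and inequalities and one equation. The LP can be written in time polynomial in $n$ and $(N+1)^t$.

*Proof:* Let $\mathcal F$ consist of the intersections of at most $t$ cells, including $C$ itself. Projecting $\mu$ orthogonally onto the span of their indicators changes no mass $\mu(F)$ with $F\in\mathcal F$. We may thus take $\mu=\sum_F\alpha_F\mathbf 1_F$, with the $\alpha_F$ as variables. Then $\mu(F')=\sum_F\alpha_F|F\cap F'|$, and $f_i=\mu(c_i=1)$. Each coefficient is the size of an affine subspace and is found by Gaussian elimination. □

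We use the following facts repeatedly. At level $t$, any $t$ queries have a genuine joint probability distribution. Let $E$ be an intersection of $j<t$ cells. If $\mu(E)>0$, then $\mu\mathbf 1_E/\mu(E)$ has level $t-j$ and is supported on $E$. We call it $\mu$ *conditioned on $E$*. If $\mu(E)=0$, then the intersections of $E$ with the cells of any $t-j$ further queries all have mass zero, so $E$ can be omitted from averages.

### C. Conditional Cascades

Fix a binary tree of depth $m$ whose leaves are the positions, and identify each node with the set of leaves below it. For a parity $\lambda(c)=\sum_x\lambda_xc_x$, put $\lambda_S(c)=\sum_{x\in S}\lambda_xc_x$. These partial sums are the auxiliary variables of a cascade.

The *path query* of $\lambda$ at $i$ returns $\lambda_S(c)$ for the $m+1$ nodes $S$ containing $i$. It has $2n$ cells. A parity is *listed* if all $n$ of its path queries belong to $\mathcal Q$. Whenever listed parities are used, the coordinates are among them.

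*Proposition 2:* Let $\lambda$ be listed and let $a$ be any word. Then $\{c\in C:\lambda(c)\ne\lambda(a)\}$ is a disjoint union of cells $A_i$, indexed by the support of $\lambda$, with $c_i\ne a_i$ on $A_i$.

*Proof:* Let $A_i$ be the cell on which all partial sums along the path to $i$ differ from those of $a$. If the partial sums of $c$ and $a$ differ at a node, they differ at exactly one of its children. A difference at the root therefore leads to exactly one leaf. □

*Proposition 3:* Let $D\subseteq\mathbb F_2^X$ be defined by equations $\lambda(\cdot)=b_\lambda$, where the $\lambda$ are listed parities supported in $X$. Let $\mu$ be supported on codewords with $c_X\in D$.

1. If $\mu$ has level $j+1$ and $z\in\mathbb F_2^X$ has Hamming distance at least $j$ from $D$, then $\|f_X-z\|_1\ge j$.
2. Suppose that $\mu$ has level $j+2$ and that distinct words of $D$ differ in at least $j$ positions. Then, for every $a\in D$ and every listed $\lambda$ supported in $X$,
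$$\|f_X-a\|_1\ge j\,\mu(\lambda(c)\ne\lambda(a)).$$

*Proof:* For part 1, suppose more generally that $\mu$ has level $j-|Z|+1$ and that every word in its support differs from $z$ at all positions of a set $Z\subseteq X$, with $|Z|\le j$. We use downward induction on $|Z|$. The case $|Z|=j$ is immediate.

If $|Z|<j$, then $z+\mathbf 1_Z$ violates an equation of $D$. By Proposition 2, the support of $\mu$ is covered by disjoint cells $A_i$ on which $c_i\ne(z+\mathbf 1_Z)_i$. The cells with $i\in Z$ miss the support. Condition on each remaining cell, apply the induction hypothesis to $Z\cup\{i\}$, and average.

For part 2, apply Proposition 2 to $\lambda$ and $a$. After conditioning on $A_i$, part 1 applies to the set $\{a'\in D:a'_i\ne a_i\}$ and the word $a$, and gives expected distance at least $j$. The event $\lambda(c)=\lambda(a)$ contributes a nonnegative amount. □

## III. Distance Properties

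### A. Partition Into Odd Subcubes

We show that a nonzero position of an RM codeword determines a partition of $\mathbb F_2^m$ into at least $d$ subcubes of odd parity. Each part can be recognized from $m+1$ parities.

Write a subcube as $G\in\{0,1,*\}^m$. For a position $i$ and $1\le j\le m$, define the subcube

$$G^j=(G_1,\ldots,G_{j-1},\,1-i_j,\,i_{j+1},\ldots,i_m),$$

and put $R_{i,G}(c)=(c_i,c(G^1),\ldots,c(G^m))$. For each $G$, fix a binary tree whose leaves are the points of $G$. Let $\mathcal Q_0$ consist of the following queries:

- all coordinates and all pairs of coordinates;
- all $R_{i,G}$;
- all $(R_{i,G}(c),c(S'),c(S''))$, where $S'$ and $S''$ are siblings in the tree of $G$.

Since $\sum_G|G|=4^m=n^2$, there are $O(n^4)$ cells.

*Theorem 4:* Let $C$ be a linear subcode of $\mathrm{RM}(r,m)$. The polytope $P(\mathcal Q_0,1)$ has a formulation of size $O(n^4)$. For every point $f$ in it and every $a\in\mathrm{RM}(r,m)$,

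$$\|f-a\|_1\ge d\,\|f-a\|_\infty. \tag{3}$$

*Proof:* The size follows from Proposition 1. Let $f$ be the mean of $\mu$, fix $i$, and write $w=c+a$. Let $B_G$ be the set of $c\in C$ such that $w_i=1$ and, for every $j$,

$$w(G^j)=0\ \text{ if }G_j=*,\qquad w(G^j)=1\ \text{ otherwise}.$$

This is a cell of $R_{i,G}$. These cells have two properties.

First, $w(G)=1$ on $B_G$. To see this, let $H^j=(G_1,\ldots,G_j,i_{j+1},\ldots,i_m)$, so that $w(H^0)=w_i=1$. If $G_j=*$, then $H^j$ is the disjoint union of $H^{j-1}$ and $G^j$. Otherwise it equals one of them. In both cases $w(H^j)=1$ by induction. In particular, $B_G$ is empty when $|G|>2^r$.

Second, for each position $x$, the cells $B_G$ with $x\in G$ partition $\{w_i=1\}$. Indeed, $G^j$ depends only on $G_1,\ldots,G_{j-1}$, so the values $w(G^j)$ determine the entries $G_j\in\{*,x_j\}$ one after another.

If $S$ has children $S'$ and $S''$ in the tree of $G$, then

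$$\mu(B_G,\ w(S)=1)\le\mu(B_G,\ w(S')=1)+\mu(B_G,\ w(S'')=1),$$

because the difference is twice the mass of a cell. This is a minimum-polytope inequality of [2], imposed inside $B_G$. Summing down the tree gives $\mu(B_G)\le\sum_{x\in G}\mu(B_G,\ w_x=1)$. Therefore

$$\begin{aligned}
\|f-a\|_1&\ge\sum_x\mu(w_x=1,\ w_i=1)=\sum_G\sum_{x\in G}\mu(B_G,\ w_x=1)\\
&\ge\sum_G\mu(B_G)\ \ge\ 2^{-r}\sum_G|G|\,\mu(B_G)=2^{-r}n\,\mu(w_i=1).
\end{aligned}$$

The last expression is $d\,|f_i-a_i|$. □

### B. Pseudodistances

The Gaussian, binary symmetric, and erasure pseudoweights of a nonzero vector $\omega\ge0$ are all at least $\|\omega\|_1/\|\omega\|_\infty$ [18]. The corresponding pseudodistance of a relaxation is the least pseudoweight of $(|f_i-a_i|)_i$ over codewords $a$ and feasible points $f\ne a$.

*Corollary 5:* For every RM code and every polar code, the three pseudodistances of $P(\mathcal Q_0,1)$ equal the minimum distance.

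*Proof:* Such a code is spanned by monomials. If $r$ is their largest degree, the code lies in $\mathrm{RM}(r,m)$ and contains a word of weight $d$. Now apply (3). □

SPC product codes are also covered. Suppose that there are $d_s$ components of length $n_s\ge2$, and let $b=\lceil\log_2n_s\rceil$. Padding each component with zeros places the product in $\mathrm{RM}(d_s(b-1),d_sb)$. Then $d=2^{d_s}$ is its minimum distance, and the length is at most squared.

*Corollary 6:* Let $\mathcal Q\supseteq\mathcal Q_0$, let $\mu$ have level 2, and let $a\in\mathrm{RM}(r,m)$. If some listed parity $\lambda$ satisfies $\lambda(c)\ne\lambda(a)$ on the whole support of $\mu$, then $\|f-a\|_1\ge d$.

*Proof:* Condition on each cell of Proposition 2, apply Theorem 4, and average. □

## IV. Exact Decoding Beyond Half the Minimum Distance

We first show that a pseudocodeword of small cost can be conditioned until its mean is close to a true codeword. We then use Corollary 6 to turn this approximation into exactness. Conditioning occurs only in the analysis, and the decoder solves one LP.

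We need the following result of [17]. *There is an absolute constant $\beta\in(0,1]$ such that a word at Hamming distance $\Delta$ from $\mathrm{RM}(r,m)$, where $1\le r<m$, has odd parity on a uniformly random $(r+1)$-flat with probability at least $\beta\min\{1,\Delta/d\}$.*

### A. Choice of the Queries

Fix $0<\varepsilon<1/3$, and put

$$\theta=\varepsilon/8,\qquad\gamma=\varepsilon^2/400,\qquad\zeta=\beta\gamma/2.$$

Let $h$ be the least integer with $2^{1-h}\le\theta^2/8$. Let $L=2^k$ be the least power of two that is at least both $8/(\theta^2\gamma^3)$ and $8/(\varepsilon^2\zeta)$. Put

$$\eta=\min\Big\{\frac\gamma2,\frac{\theta^2}{8(2h+3)}\Big\},\quad K_0=\Big\lceil\frac{4L}\eta\Big\rceil,\quad K=\Big\lceil\frac{2K_0}\eta\Big\rceil,\quad\delta=\frac{\zeta\theta^4}{512L^2}.$$

These parameters and their reciprocals are bounded by a polynomial in $1/\varepsilon$.

We may assume that $r\ge2$, and that $d\ge2L$ for the values of $L$ belonging to both $\varepsilon$ and $\varepsilon/4$. Indeed, the map $c\mapsto(0,c)$ increases $r$ and $m$ by one and preserves distances. The map $c\mapsto(c,c)$ preserves $r$ and doubles both $d$ and all squared distances. We apply the same maps to $y$. The length grows by a factor $\mathrm{poly}(1/\varepsilon)$.

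*Proposition 7:* The following multisets exist, and a randomized polynomial-time algorithm finds them with probability at least $1-2^{-n}$.

1. A multiset $\mathcal W$ of $O(n^2/\zeta^2)$ subspaces of dimension $r+k$. A random coset $U$ of a random member satisfies
$$\Pr[i\in U]=L/d,\qquad\Pr[i,j\in U]\le(L/d)^2\quad(i\ne j). \tag{4}$$
Also, every word $z$ at distance more than $\gamma d$ from $\mathrm{RM}(r,m)$ satisfies $\Pr[z_U\notin\mathrm{RM}(r,U)]\ge\zeta$.
2. For each $W\in\mathcal W$, a multiset $\mathcal H_W$ of $n\cdot\mathrm{poly}(1/\varepsilon)$ linear maps $\pi:\mathbb F_2^W\to\mathbb F_2^h$ that vanish on $\mathrm{RM}(r-2,W)$. Every word outside $\mathrm{RM}(r-2,W)$ is mapped to zero by at most a fraction $2^{1-h}$ of them.

*Proof:* Identify $\mathbb F_2^m$ with the field of order $n$. Sample $O(n/\zeta^2)$ uniform subspaces, and include all their multiples by nonzero field elements. The law of $U$ is then invariant under a doubly transitive group, which gives (4).

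For a uniform $(r+k)$-flat, the rejection probability in part 1 is at least $\beta\gamma=2\zeta$ by [17]. Hoeffding's inequality and a union bound over the $2^n$ words finish part 1.

For part 2, sample uniform linear maps on $\mathbb F_2^W/\mathrm{RM}(r-2,W)$. Each maps a given nonzero class to zero with probability $2^{-h}$, and the same argument applies. □

For every coset $U$ of a member of $\mathcal W$, define the BCH syndrome

$$\sigma_U(c)=\Big(\sum_{x\in U}c_x\,x^j\Big)_{0\le j<K},$$

with $0^0=1$. By the Vandermonde determinant, distinct words on $U$ with the same syndrome differ in more than $K$ positions.

Identify each coset of $W$ with $W$ through a fixed representative. Let $D_xc$ be the word $u\mapsto c_{u+x}+c_u$ on $W$. For a coset $U_0$ of $W$ and $\pi\in\mathcal H_W$, define

$$Q_{W,U_0,\pi}(c)=\big(\sigma_{U_0}(c),\ \pi(D_{e_1}c),\ldots,\pi(D_{e_m}c)\big),$$

where $e_1,\ldots,e_m$ is a basis of $\mathbb F_2^m$. This query has $n^{K+h}$ cells.

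For $c\in\mathrm{RM}(r,m)$, the word $D_{x+x'}c+D_xc+D_{x'}c$ is a second derivative of $c$, so it lies in $\mathrm{RM}(r-2,W)$. Hence $x\mapsto\pi(D_xc)$ is linear. Consequently,

$$Q_{W,U_0,\pi}(c)\ \text{ determines }\ \pi(c_U+c_{U_0})\ \text{ for every coset }U\text{ of }W. \tag{5}$$

Let $\mathcal Q_1$ consist of $\mathcal Q_0$, all $\sigma_U$, all $Q_{W,U_0,\pi}$, and the path queries needed to list the following parities:

- the coordinates and the rows of a parity-check matrix of $C$;
- the bits of each $\sigma_U$;
- for distinct cosets $U_0,U$ of each $W$, a basis of the checks of $\mathrm{RM}(r,U_0\cup U)$, and the bits of $\pi(c_U+c_{U_0})$ for all $\pi\in\mathcal H_W$.

The total number of cells is $n^{\mathrm{poly}(1/\varepsilon)}$.

### B. Stable Pseudocodewords

For a query $Q$, let $f^Q$ be the conditional mean given its answer. This is a random vector with expectation $f$, and

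$$V(f)-\mathbb E\,V(f^Q)=\mathbb E\|f^Q-f\|^2. \tag{6}$$

We call $\mu$ *stable* if this quantity is at most $\delta d$ whenever $Q$ is a coordinate or one of the queries $Q_{W,U_0,\pi}$.

*Proposition 8:* Let $\mu$ be stable and have level $t_1=K+h+\lceil2L/\gamma\rceil+5$ for $\mathcal Q_1$. If $V(f)\le(1-\varepsilon)d$, then some $a\in\mathrm{RM}(r,m)$ satisfies $\|f-a\|^2\le\varepsilon^2d/100$.

*Proof:* Let $z$ be a binary word nearest to $f$. Put $g_i=|f_i-z_i|\le1/2$ and $v_i=g_i(1-g_i)$, so that $g_i\le2v_i$. We show that $z$ is a local codeword on most flats, and then that $f$ is close to $z$.

*Step 1: Good triples.* Choose $W\in\mathcal W$ and two distinct cosets $U_0,U$ at random. Call the triple *good* if

$$\sum_{i\in U}v_i\le(1-\varepsilon/2)L,\qquad\sum_{i\in U_0}v_i\le(1-\varepsilon/2)L, \tag{7}$$

$$\mathbb E_\pi\,\mathbb E\big\|(f^{Q_{W,U_0,\pi}}-f)_U\big\|^2\le\theta^4/64, \tag{8}$$

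$$\sum_{i,j\in U,\ i\ne j}\mathrm{Cov}(c_i,c_j)^2\le1/16. \tag{9}$$

By (4), each sum in (7) has mean at most $(1-\varepsilon)L$ and variance at most $L/4$. Thus (7) fails with probability at most $2/(\varepsilon^2L)\le\zeta/4$.

There are at least $d/(2L)$ cosets other than $U_0$. By stability, the left side of (8) therefore has mean at most $2L\delta$.

Stability for the coordinate $i$ gives $\sum_j\mathrm{Cov}(c_i,c_j)^2\le\delta d\,v_i$. By (4), the left side of (9) has mean at most $\delta L^2$.

By Markov's inequality, (8) and (9) each fail with probability at most $\zeta/4$. A triple is thus good with probability greater than $1-\zeta$. Fix a good triple for Steps 2–4, and put $X=U_0\cup U$.

*Step 2: Local codewords.* Let $s=(s_0,s_1)$ be the value of $(\sigma_{U_0},\sigma_U)$, and let $f^s$ be the conditional mean. Call $s$ *light* if $\|f^s_X-z_X\|_1\le K_0$. This distance has mean at most $4L$ by (7), so $s$ is light with probability at least $1-\eta$.

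For a light $s$, apply Proposition 3 to the set of words of $\mathrm{RM}(r,X)$ with syndromes $s$. Part 1 gives such a word $a(s)$ within distance $K_0$ of $z_X$. Then $\|f^s_X-a(s)\|_1\le2K_0$, and part 2 gives

$$\mu\big(\lambda(c)\ne\lambda(a(s))\mid s\big)\le2K_0/K\le\eta \tag{10}$$

for every listed $\lambda$ supported in $X$.

Since $2K_0\le K$, the restriction $a_0=a(s)_{U_0}$ depends only on $s_0$. Also, $a(s)_U+a_0\in\mathrm{RM}(r-1,W)$. For fixed $s_0$, two distinct words $a(s)_U$ therefore differ in at least $2L$ positions. They differ in at least $4L$ positions if they are congruent modulo $\mathrm{RM}(r-2,W)$.

*Step 3: A dominant word.* Given $s_0$, let $p(a)$ be the probability that $s$ is light and $a(s)_U=a$. Let $q(a)$ be the sum of $p(a')$ over the words $a'\ne a$ congruent to $a$ modulo $\mathrm{RM}(r-2,W)$. Put $p_{\rm tot}=\sum_ap(a)$ and $b_i=\sum_{a:\,a_i\ne z_i}p(a)$. By Step 2,

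$$2\sum_{i\in U}b_i(1-b_i)\ge\sum_{a,a'}p(a)p(a')\,|a+a'|\ge2L\Big(p_{\rm tot}^2-\sum_ap(a)\big(p(a)-q(a)\big)\Big). \tag{11}$$

Let $\bar b_i$ be the average of $b_i$ over $s_0$. By (10), $g_i\ge(1-\eta)\bar b_i$. The function $u(1-u)$ is increasing on $[0,1/2]$ and is 1-Lipschitz on $[0,1]$, so $\bar b_i(1-\bar b_i)\le v_i+\eta\bar b_i$. Moreover, $\sum_{i\in U}\bar b_i\le3L$ and $\mathbb E\,p_{\rm tot}^2\ge1-2\eta$. Averaging (11) over $s_0$, and using concavity and (7), we obtain

$$\mathbb E\sum_ap(a)\big(p(a)-q(a)\big)\ge\varepsilon/2-5\eta\ge2\theta.$$

The sum is at most one. Hence, with probability at least $\theta$ over $s_0$, there is a word $a^*=a^*(s_0)$ with

$$p(a^*)-q(a^*)\ge\theta. \tag{12}$$

*Step 4: The dominant word is often $z_U$.* Let $\mathcal S$ be the set of $s_0$ for which $a^*$ exists and differs from $z_U$. For $s_0\in\mathcal S$, choose $i\in U$ with $a^*_i\ne z_i$. Let $\chi(c)=1$ if $c_i=a_i^*$, and $\chi(c)=-1$ otherwise. Its unconditional mean is $2g_i-1\le0$. For $\pi\in\mathcal H_W$, let

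$$F=\{c:\ \sigma_{U_0}(c)=s_0,\ \ \pi(c_U+c_{U_0})=\pi(a^*+a_0)\}.$$

We bound $I=\mathbb E_\pi\sum_{s_0\in\mathcal S}\mathbb E_\mu[\mathbf 1_F\chi]$ in two ways.

For fixed $\pi$, the sets $F$ are disjoint, and by (5) each is a union of cells of $Q=Q_{W,U_0,\pi}$. On such a cell, the conditional mean of $\chi$ is at most $2\|(f^Q-f)_U\|$. Thus (8) gives $I\le\theta^2/4$.

Now condition on a light $s$ with $a(s)_U=a$. By (10), the $h$ bits of $\pi(c_U+c_{U_0})$ and the bit $c_i$ agree with those of $a(s)$, except with probability $(h+1)\eta$. When they agree, $\mathbf 1_F\chi$ equals $1$ if $a=a^*$, and equals $0$ if $\pi(a+a^*)\ne0$. It is always at least $-1$. By (12) and Proposition 7,

$$I\ge\theta\Pr[\mathcal S]-2^{1-h}-2(h+1)\eta-\eta\ge\theta\Pr[\mathcal S]-\theta^2/4,$$

where the term $-\eta$ accounts for the values of $s$ that are not light.

It follows that $\Pr[\mathcal S]\le\theta/2$, so $a^*=z_U$ with probability at least $\theta/2$. By (12), the event

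$$\Omega=\{s\text{ is light and }a(s)_U=z_U\}$$

has probability at least $\theta^2/2$. In particular, $z_U\in\mathrm{RM}(r,U)$.

*Step 5: Closeness.* Since $z_U\in\mathrm{RM}(r,U)$ for every good triple, Proposition 7 gives a word $a\in\mathrm{RM}(r,m)$ with $|z+a|\le\gamma d$.

Let $J=\{i:g_i\ge\gamma\}$. For a good triple put $\ell=|J\cap U|$, which is at most $2L/\gamma$ by (7). The pair $s$ and the coordinates in $J\cap U$ therefore have a genuine joint distribution. Let $Y$ count the positions in $J\cap U$ where $c$ differs from $z$.

By (10) and $\eta\le\gamma/2$, conditioning on $\Omega$ lowers the mean of $Y$ by at least $\gamma\ell/2$. Hence $\mathrm{Var}\,Y\ge\theta^2\gamma^2\ell^2/8$. By (9) and the Cauchy–Schwarz inequality, $\mathrm{Var}\,Y\le\ell/2$. Thus $\ell\le4/(\theta\gamma)^2$ for every good triple.

Suppose that $|J|>\gamma d$. By (4), $|J\cap U|$ then has mean greater than $\gamma L\ge8/(\theta\gamma)^2$, and its variance is at most its mean. By Chebyshev's inequality, it is at most $4/(\theta\gamma)^2$ with probability less than $1/2$. This contradicts Step 1, so $|J|\le\gamma d$. Finally,

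$$\|f-a\|^2\le\gamma\sum_ig_i+|J|+|z+a|\le4\gamma d=\varepsilon^2d/100.\qquad\square$$

### C. Conditioning Toward a Codeword

*Proposition 9:* Let $\mu$ have level $t_2=t_1+\lceil2/(\varepsilon\delta)\rceil$ for $\mathcal Q_1$, and suppose that $\phi_y(f)\le(1-2\varepsilon)d$. Then there are a codeword $a\in C$ and an intersection $E$ of at most $2/(\varepsilon\delta)$ cells such that

$$\mu(E)\ge n^{-\mathrm{poly}(1/\varepsilon)},\qquad\|y-a\|^2\le(1-\varepsilon/2)d,\qquad\|f^E-a\|_1\le(1-\varepsilon/2)d,$$

where $f^E$ is the mean conditioned on $E$.

*Proof:* Put $\Psi=\phi_y+\varepsilon V$ and $\xi=\varepsilon\delta/2$. Since $0\le V\le\phi_y$, we initially have $0\le\Psi\le(1-\varepsilon)d$.

Suppose that the current signed distribution is not stable. By (6), some query with at most $n^{K+h}$ answers lowers the expected value of $\Psi$ by at least $2\xi d$. The answers of probability less than $\xi n^{-K-h}$ have total probability at most $\xi$. Among the other answers there is one with potential at most

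$$\frac{\Psi-2\xi d}{1-\xi}\le\Psi-\xi d.$$

Condition on this answer and repeat. After at most $1/\xi$ rounds we reach a stable signed distribution, on an event $E$ of mass at least $(\xi n^{-K-h})^{1/\xi}$.

Both $V(f^E)$ and $\|y-f^E\|^2$ are at most $(1-\varepsilon)d$. Proposition 8 gives $a\in\mathrm{RM}(r,m)$ with $\|f^E-a\|\le\varepsilon\sqrt d/10$. The two distance bounds follow from the triangle inequality and (2). Since $\|f^E-a\|_1<d$, Corollary 6 shows that $a$ violates no check of $C$. □

*Corollary 10:* There is a bound $\Gamma=n^{\mathrm{poly}(1/\varepsilon)}$ such that, for every $y$, the list

$$\mathcal L_y=\{c\in C:\|y-c\|^2\le(1-\varepsilon/2)d\}$$

has at most $\Gamma$ elements.

*Proof:* Apply Proposition 9, with $\varepsilon/4$ in place of $\varepsilon$, to the uniform distribution on $\mathcal L_y$. This is a true distribution, so it has every level for every family of queries. Every codeword other than $a$ is at distance at least $d$ from $a$, so $a$ has conditional probability at least $\varepsilon/8$. Hence $1/|\mathcal L_y|\ge\mu(E)\varepsilon/8$. □

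List bounds of this type are known from [12]. We derived this one to keep the argument self-contained.

### D. The ML Property

Take the smallest field of characteristic two with at least $n\Gamma^2$ elements, and number the positions $0,\ldots,n-1$. For each field element $\alpha$, define $T_\alpha(c)=\sum_jc_j\alpha^j$. Let $\mathcal Q_2$ be obtained from $\mathcal Q_1$ by adding these queries and listing their bits. Two distinct words have the same value of $T_\alpha$ for fewer than $n$ choices of $\alpha$. Thus, for every $y$, some $T_\alpha$ is injective on $\mathcal L_y$.

*Theorem 11:* For every $\varepsilon\in(0,1)$ and every linear subcode $C$ of $\mathrm{RM}(r,m)$, there is a $(1-\varepsilon)d$-exact polytope with an LP formulation of size $n^{\mathrm{poly}(1/\varepsilon)}$. The exponent does not depend on $r$, $m$, or $C$. A randomized algorithm writes such a formulation in time $n^{\mathrm{poly}(1/\varepsilon)}$, with success probability at least $1-2^{-n}$.

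*Proof:* After rescaling $\varepsilon$, it suffices to prove $(1-3\varepsilon)d$-exactness. Put $M=\lceil1/\varepsilon\rceil$ and $P=P(\mathcal Q_2,t_2+M+2)$. The size and the running time follow from Propositions 1 and 7.

Let $\tau=\min_{c\in C}\|y-c\|^2<(1-3\varepsilon)d$, and let $\mu$ be feasible with mean $f$. We first show that $\phi_y(f)\ge\tau$.

Choose $\alpha$ such that $T_\alpha$ is injective on $\mathcal L_y$. Since $\phi_y$ is affine, we may condition on $T_\alpha$ and assume that $\mu$ is supported on one of its cells $B$. We may also assume that $\phi_y(f)\le(1-2\varepsilon)d$. Proposition 9 then supplies a codeword $a\in\mathcal L_y$. By Corollary 6, applied to the bits of $T_\alpha$, this codeword lies in $B$. It is the only member of $\mathcal L_y$ in $B$.

We claim the following. Suppose that $\mu'$, with mean $f'$, is obtained from $\mu$ by conditioning on at most $M$ coordinates, one of which is fixed to differ from $a$. Then

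$$\phi_y(f')>(1-2\varepsilon)d>\tau+\varepsilon d. \tag{13}$$

If not, Proposition 9 applies to $\mu'$, and the codeword it supplies must again be $a$. We would have $\|f^E-a\|_1<d$ although one coordinate differs from $a$ on the whole support. This contradicts Corollary 6 and proves the claim.

Write $w=c+a$ and $u_i=(y_i-a_i)(1-2a_i)$. Then

$$\|y-c\|^2=\|y-a\|^2+\sum_i(1-2u_i)w_i. \tag{14}$$

Put $q_i=\max\{2u_i-1,0\}/d$. Since $2u-1\le u^2$, we have $\sum_iq_i\le\|y-a\|^2/d\le1$. Draw $i_1,\ldots,i_{M+1}$ independently, taking position $i$ with probability $q_i$ and otherwise a dummy position at which $w=0$. Let

$$E_j=\{w_{i_1}=\cdots=w_{i_{j-1}}=0,\ w_{i_j}=1\},\qquad Z=\{w_{i_1}=\cdots=w_{i_M}=0\},$$

and let $p_j$ be the average of $\mu(E_j)$ over the draws. Dropping the condition on $i_1$ from $E_{j+1}$ shows that $0\le p_{j+1}\le p_j$.

The events $E_1,\ldots,E_M,Z$ partition the code. Use (13) on each $E_j$, and use (14) together with $\|y-a\|^2\ge\tau$ on $Z$. This gives

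$$\phi_y(f)-\tau\ge\varepsilon d\sum_{j=1}^M\mu(E_j)-d\sum_iq_i\,\mu(Z,\ w_i=1).$$

Averaging over the draws yields

$$\phi_y(f)-\tau\ge\varepsilon d\,(p_1+\cdots+p_M)-d\,p_{M+1}\ge0.$$

Thus the LP and ML optimal values agree on the open set of all $y$ with $\tau<(1-3\varepsilon)d$. Suppose that an LP minimizer for such a $y$ lay outside the convex hull of the nearest codewords. A small perturbation of $y$ in a separating direction would make it strictly better than every codeword, contradicting the equality of the optimal values. □

By part 1 of Proposition 3, with $D=C$, every integral point of this polytope is a codeword. The decoder therefore has the ML certificate property of [1] for all inputs.

*Corollary 12:* Use the LP of Theorem 11.

1. On the binary symmetric channel, if the received word has Hamming distance less than $(1-\varepsilon)d$ from $C$ and its nearest codeword is unique, then the LP returns that codeword.
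2. Suppose that $C$ has minimum distance $d$, as for RM, polar, and padded SPC product codes. For this fixed code on the Gaussian channel, as the noise variance tends to zero, the word error rates satisfy
$$P_{\mathrm{ML}}\le P_{\mathrm{LP}}\le P_{\mathrm{ML}}+P_{\mathrm{ML}}^{\,4(1-\varepsilon)-o(1)}.$$

*Proof:* For binary words, squared Euclidean distance equals Hamming distance, which gives part 1. For part 2, let the noise variance be $\sigma^2$. Apart from ties, which have probability zero, the decoders can differ only if the noise has squared norm at least $(1-\varepsilon)d$. This event has probability $\exp(-(1-\varepsilon+o(1))d/(2\sigma^2))$, whereas $P_{\mathrm{ML}}=\exp(-(1+o(1))d/(8\sigma^2))$. □

## V. A Lower Bound at the Minimum Distance

In this section, the size of a formulation is its number of linear inequalities or, for a semidefinite formulation, the order of its matrix inequality. Auxiliary variables and equations are free, and the coefficients are arbitrary real numbers.

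We use the following case of [10, Main Theorem 1 and Example 1.2]. *There is an absolute constant $\kappa_0>0$ with the following property. Let $A$ and $B$ be sets of binary words of length $M$, each uniformly distributed on every $2D$ coordinates, where $D\ge1$. Suppose that $|a+b|\ge M/10$ for all $a\in A$ and $b\in B$. Then the matrix with entries $|a+b|/M-1/10$ has nonnegative rank and positive semidefinite rank at least $\kappa_0e^{\kappa_0D}$.*

Let $B_{k,s}$ be the code of bilinear forms $(u,v)\mapsto u^TAv$ on $\mathbb F_2^k\times\mathbb F_2^s$.

*Proposition 13:* For $1\le k\le s$ and $s$ larger than an absolute constant, every linear or semidefinite formulation of $\mathrm{conv}(B_{k,s})$ has size $2^{\Omega(ks)}$.

*Proof:* We puncture $B_{k,s}$ to a code of large dual distance. Put $\ell=\lceil k/10\rceil$. Choose $u_1,\ldots,u_{16k}\in\mathbb F_2^k$ such that any $\ell$ of them are linearly independent. A greedy choice works because $16H_2(1/160)<1$, where $H_2$ is the binary entropy function.

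For each index $a$, choose $\lfloor s/4\rfloor$ independent uniform vectors $v_{a,b}\in\mathbb F_2^s$, and keep the coordinates $(u_a,v_{a,b})$. Their number $M$ lies between $2ks$ and $4ks$.

Consider a nonempty set of these coordinates that involves $j$ indices $a$. It is a parity check exactly when the matrices $u_av_{a,b}^T$ sum to zero, which has probability at most $2^{-s\min\{j,\ell\}}$. Put $D=\lfloor ks/1000\rfloor$. The probability that some set of at most $2D$ coordinates is a check is at most

$$\sum_{j\ge1}\big(16k\,2^{s/4}\,2^{-s}\big)^j+2^{4ksH_2(1/1000)-ks/10},$$

which is less than one for large $s$. Fix a choice with no such check, and call the punctured code $C'$. It and all its cosets are uniform on every $2D$ coordinates.

The rate of $C'$ is at most $1/2$, and $H_2(1/10)<1/2$. Hence some word $z$ has distance at least $M/10$ from $C'$. For each $a\in z+C'$, the affine inequality $\|f-a\|_1/M\ge1/10$ is valid on $\mathrm{conv}(C')$.

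A formulation of size $N$ for $\mathrm{conv}(B_{k,s})$ is also one for its projection $\mathrm{conv}(C')$. By the factorization theorems [19], [20], the slack matrix of these inequalities then has nonnegative rank, or positive semidefinite rank, at most $N+1$. The quoted bound gives $N+1\ge\kappa_0e^{\kappa_0D}$. □

*Theorem 14:* Let $r\ge2$ and $0\le\varepsilon\le1/4$, and let $d=2^{m-r}$ exceed an absolute constant. Every linear or semidefinite formulation of a $(1-\varepsilon)d$-exact relaxation of $\mathrm{RM}(r,m)$ has size at least

$$d^{\,\kappa\min\{\log_2(1/\varepsilon),\ \log_2d\}},$$

where $\kappa>0$ is an absolute constant. In particular, if $d=n^{\Omega(1)}$, then $d$-exactness requires size $n^{\Omega(\log n)}$.

*Proof:* Let $k$ be the largest integer with $2^{-k}>\varepsilon$ and $2k\le\log_2d$, and put $s=\log_2d+2-k$. Write a position as $(x_1,\ldots,x_{r-2},u,v)$, with $u\in\mathbb F_2^k$ and $v\in\mathbb F_2^s$. Let

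$$Y=\{x_1=\cdots=x_{r-2}=1,\ u\ne0,\ v\ne0\}.$$

A codeword supported in $Y$ has the form $x_1\cdots x_{r-2}\,q(u,v)$, where $q$ has degree at most two and vanishes when $u=0$ or $v=0$. Such polynomials $q$ are exactly the bilinear forms. These codewords therefore form a copy of $B_{k,s}$.

Let $y$ equal $1/2$ on $Y$ and $0$ elsewhere. Its nearest codewords are exactly those supported in $Y$, and their squared distance from $y$ is

$$|Y|/4\le(1-2^{-k})d<(1-\varepsilon)d.$$

By exactness, adding the equation $\phi_y(f)=|Y|/4$ turns the relaxation into a formulation of $\mathrm{conv}(B_{k,s})$ of the same size. Proposition 13 completes the proof. □

## VI. Conclusion

Bundling the auxiliary parities of a cascade gives polynomial-size LP decoders for RM, polar, and SPC product codes that are exact up to any fixed fraction, less than one, of the minimum distance. For RM codes of order at least two and distance $n^{\Omega(1)}$, no polynomial-size linear or semidefinite relaxation is exact up to the minimum distance itself.

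The programs of Theorem 11 are far too large for practical use. The best exponent lies between $\Omega(\log(1/\varepsilon))$ and $\mathrm{poly}(1/\varepsilon)$, and we have not determined it. It also remains open whether the subspaces of Proposition 7 can be chosen deterministically, and whether Theorem 4 can be achieved with nearly linear size.
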